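# The Limit of Coordinating Momenta: A Tight Round–Step Trade-off for Deterministic Servers with Heavy-Ball Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) methods often use momentum twice, once at the server and once in local training. The DOMO method of Xu and Huang coordinates the two by fusing the server momentum into the local steps. We determine how much such coordination can achieve for identical clients with exact gradients and a smooth, strongly convex loss of condition number $\kappa$. We allow any deterministic server. It sees every local gradient, and in each round it broadcasts a starting model, a momentum buffer, a learning rate, a momentum constant in $[0,1]$, and arbitrary vectors to be fused into the local heavy-ball steps. For $\kappa$ above an absolute constant and dimension at least $8(T+1)$, the best worst-case relative error after $R$ rounds and $T$ local steps in total is $\exp(-\Theta(\sqrt{RT/\kappa}+T/\kappa))$, up to a constant prefactor. With $P\le\kappa$ steps per round, accuracy $\epsilon$ therefore takes $\Theta(\sqrt{\kappa/P}\log(1/\epsilon))$ rounds, a factor $\sqrt P$ above the classical first-order lower bound. DOMO attains this rate with its local momentum switched off.

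## 1 Introduction

Communication is a main cost of training a model across institutions. FedAvg (McMahan et al. 2017) lowers this cost by letting each client take $P$ gradient steps per round. Momentum can be added at the server (Hsu, Qi, and Brown 2019; Wang et al. 2020) or at the clients (Yu, Jin, and Yang 2019). Xu and Huang (2022) proposed DOMO, which keeps both buffers and lets the server momentum act before or during local training. They proved a non-convex convergence rate and reported gains over the uncoordinated combination.

How large can the gain from coordination be? Consider the most favorable case, with no noise and no client drift, and a strongly convex loss of condition number $\kappa\gg P^2$. FedAvg needs about $\kappa/P$ rounds to halve the error, and a suitable server momentum reduces this to $\sqrt{\kappa/P}$. On a quadratic loss, $P$ local momentum steps can move as far along a flat direction as $P^2$ plain steps. If the two effects compounded, $\sqrt\kappa/P$ rounds would suffice, which is the limit for all first-order methods.

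A single heavy-ball run with constant parameters does not accelerate beyond quadratics (Goujaud, Taylor, and Dieuleveut 2025). This does not answer the question, because **the server can intervene**. It can discard a bad round, reset or replace the buffer, retune the clients, and steer their steps by fusion. Such interventions do produce acceleration. A lower bound must therefore control **how much information a round reveals**, whatever the server does with it.

We prove such a bound. Our contributions are as follows.

- We formulate a class of deterministic servers with heavy-ball clients. It contains pre-, intra- and post-momentum, reset and averaged buffers, and adaptive server optimizers, and it does not limit message size.
- For $\kappa$ above an absolute constant and in dimension at least $8(T+1)$, we show that every method in the class has worst-case error at least $\exp(-C(\sqrt{RT/\kappa}+T/\kappa))$. DOMO with zero local momentum matches this for identical noiseless clients. In that setting, local momentum improves the optimal worst-case exponent by at most a constant factor.
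- We construct a five-dimensional convex obstacle that limits the descent of $P$ heavy-ball steps to the order of $P$ plain gradient steps, for any given learning rate, momentum constant and fusion vectors.

## 2 Background and Related Work

The goal in FL is to minimize $f=\frac1K\sum_k f^{(k)}$ over $\mathbb R^d$, where client $k$ holds $f^{(k)}$.

**Basic notations**:

- Rounds: $R$; local steps in a round: $P$; total local steps per client: $T$.
- Server and local learning rates: $\alpha,\eta$; server and local momentum constants: $\mu_s,\mu_l$; fusion constant: $\beta$.
- Smoothness: $L$; strong convexity: $\nu$; condition number: $\kappa=L/\nu$; minimizer and minimum: $x_*,f_*$.

**Double Momentum.** In round $r$, DOMO starts the clients at $x_r-\eta\beta Pm_r$ with a zero local buffer. With $d_r$ the mean of the local buffers over steps and clients, the server sets
$$m_{r+1}=\mu_sm_r+d_r,\qquad x_{r+1}=x_r-\alpha\eta Pm_{r+1},\qquad m_0=0.$$
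The variant DOMO-S starts the clients at $x_r$ and adds $-\eta\beta m_r$ to every local step.

**Outer Acceleration.** Khaled et al. (2025) analyze Nesterov acceleration at the server with plain local SGD. Without noise, their convex rate is $O(L\|x_0-x_*\|^2/(PR^2))$, which is accelerated in $R$ but not in $P$. Our upper bound is its strongly convex counterpart and follows Nesterov's (2004) argument. The new result is the lower bound.

**Oracle Lower Bounds.** The classical bound $\exp(-O(T/\sqrt\kappa))$ (Nemirovski and Yudin 1983; Nesterov 2004) does not depend on $R$. The intermittent-communication bound of Woodworth et al. (2021) likewise reduces to the centralized convex bound when there is no noise. These bounds allow arbitrary client algorithms. We borrow the resisting oracle and maxima of affine functions from Nemirovski and Yudin, smoothing by infimal convolution from Guzmán and Nemirovski (2015), and optimal averaging of two quadratics from Drusvyatskiy, Fazel, and Roy (2018).

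**Heavy-Ball Counterexamples.** Lessard, Recht, and Packard (2016) found a cycle for Polyak's (1964) tuning. Goujaud, Taylor, and Dieuleveut (2025) excluded acceleration for all constant tunings using cycles on roots of unity, and Fotopoulos et al. (2026) did so in dimension one. Hernanz (2026) and Pasechnyuk-Vilensky and Takáč (2026) use spirals to obtain sharp rates, the latter for general stationary linear methods and including divergent trajectories from rest. Our spiral is of this kind. Ma and Zhang (2026) bound the last iterate under predetermined schedules, and we share their use of one-sided Huber walls placed beyond past iterates. These works fix the recursion in advance. They do not cover a server that reacts to the trajectory and intervenes repeatedly.

## 3 Coordinated Momentum Methods

We work under the following assumption.

**Assumption 1** (Identical Noiseless Clients). Every $f^{(k)}$ equals $f$, gradients are exact, and $f$ is $L$-smooth and $\nu$-strongly convex. The initial model is $0$, and $f(0)-f_*\le1$.

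This is a special case of the assumptions of Xu and Huang, with zero variance and zero heterogeneity. Our lower bound thus also applies to any larger class of problems. Identical clients that receive the same broadcast follow the same path, so we drop the client index.

> **Algorithm 1: A coordinated momentum method**
>
> In each round:
>
> 1. **Server:** as a deterministic function of all earlier replies, broadcast an *instruction*. It consists of a length $P\ge1$, constants $\eta>0$ and $\mu_l\in[0,1]$, and vectors $x_0,m_0,c_0,\dots,c_{P-1}\in\mathbb R^d$.
> 2. **Clients:** for $p=0,\dots,P-1$, compute
> $$m_{p+1}=\mu_lm_p+\nabla f(x_p),\qquad x_{p+1}=x_p-\eta m_{p+1}+c_p .$$
> 3. **Clients:** reply with $f(x_p)$ and $\nabla f(x_p)$ at all the *queries* $x_0,\dots,x_{P-1}$.
>
> After at most $R$ rounds of total length at most $T$, the server outputs a point $\hat x$, which is any deterministic function of the replies.

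**Motivation.** The server is deliberately stronger than any used in practice. It may know $L,\nu,R,T$, and its computation and memory are unlimited. A lower bound for Algorithm 1 cannot be avoided by a better fusion rule or by sending more vectors.

**Pre-, Intra- and Post-Momentum.** Pre-momentum is a choice of $x_0$, and intra-momentum is a choice of the $c_p$. Post-momentum and adaptive server optimizers (Reddi et al. 2021) determine the next $x_0$. Resetting or averaging the local buffer is a choice of $m_0$. Hence all eight methods compared by Xu and Huang are instances, even with hyperparameters retuned in every round.

**Scope.** The model excludes randomized servers, different instructions for different clients, changes of $\eta$ or $\mu_l$ inside a round, and other local optimizers such as Adam or Nesterov's method.

## 4 Convergence Analysis

The lower bound rests on two estimates. A **descent bound** limits how far one round can go down a newly revealed slope. A **gap bound** converts this into a limit on the server's progress. All proofs are in the appendices.

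For the two lemmas, rescale $x$ so that $L=2$ and $\nu=2/\kappa\le1$. For a finite convex function $F$, let
$$\operatorname{env}F(x)=\min_q\Big\{F(q)+\tfrac12\|x-q\|^2\Big\},\qquad f_F=\operatorname{env}F+\tfrac\nu2\|\cdot\|^2,$$
and let $\operatorname{prox}_F(x)$ be the minimizing $q$. The function $f_F$ is $2$-smooth and $\nu$-strongly convex.

**Lemma 1** (Descent Bound). *There is an absolute constant $C_0\ge1$ with the following property. Split $\mathbb R^d=E\oplus\mathbb R^5$ orthogonally and write $x=(a,\xi)$, where $\xi=(z,u_1,u_2,w)\in\mathbb R^3\times\mathbb C$. Let $\mathbf e=(1,1,1,0)$ and $\ell>0$. Let $F$ be finite and convex and let $A$ be affine, both depending only on $a$. Fix an instruction whose vectors lie in $E$ and whose length satisfies $C_0\nu P\le1$.*

*Then there is a finite convex $h\ge0$ on $\mathbb R^5$, vanishing on the $z$-axis, such that for*
$$F_+(a,\xi)=\max\{F(a),\,A(a)-\ell\langle\mathbf e,\xi\rangle\}+h(\xi)\tag{1}$$
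*every query $x_p$ of this instruction on $f_{F_+}$ satisfies*
$$F_+(q_p)\ge A(q_p)-C_0\ell^2P,\qquad q_p=\operatorname{prox}_{F_+}(x_p).$$

**Why the Descent Is Linear in $P$.** Without $h$, a heavy ball can descend by order $\ell^2P^2$. We cannot block the coordinate $z$, because the minimizer must remain far away along it. Instead, the coordinates $u_1,u_2$ copy $z$. If they advance too fast, they bounce off two walls and pass a constant fraction of their energy to $w$. The walls are tuned so that $w$ lands exactly on an expanding spiral, even though the fusion vectors modulate the force. The value of $h$ then grows faster than the slope falls.

To state the second lemma, put $\bar\nu=\nu/(1+\nu)$ and write $\bar F=F+\frac{\bar\nu}2\|\cdot\|^2$, and similarly for other functions. A *state* is a triple $(F,A,H)$, with $F\ge0$ finite and convex, $A$ affine and $H$ a subspace, such that:

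- all replies so far are those of $f_F$;
- $F$ and $A$ depend only on the projection onto $H$, and $H$ contains all past queries;
- $F(0)\le1$, $A(0)\le1$, and $A\le F$ at $\operatorname{prox}_F(x)$ for every past query $x$.

Its *gap* is $\Delta=\min\bar A-\min\bar F$.

**Lemma 2** (Gap Bound). *Consider a state with gap $\Delta>0$ and an instruction of length $P\le\kappa/(64C_0)$, with $d\ge\dim H+8P$. The instruction can be answered so that the extended transcript has a state $(F_+,A_+,H_+)$ with*
$$\dim H_+\le\dim H+8P,\qquad \Delta_+\ge\big(1-4\sqrt{C_0P/\kappa}\big)\Delta .$$

These lemmas give our main result.

**Theorem 1** (Limit of Coordination). *There are absolute constants $C,\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $1\le R\le T$ and $d\ge8(T+1)$. For every method of the form of Algorithm 1, some $f$ satisfying Assumption 1 has*
$$f(\hat x)-f_*\ \ge\ \exp\!\Big(-C\Big(\sqrt{\tfrac{RT}{\kappa}}+\tfrac T\kappa\Big)\Big).$$

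**Theorem 2** (Attainment by DOMO). *Let Assumption 1 hold with $\kappa>1$, let $1\le R\le T$, and put $P=\lfloor T/R\rfloor$ and $\varsigma=\sqrt{1-(1-1/\kappa)^P}$. DOMO with $\mu_l=0$, $\eta=1/L$, $\alpha=1$ and $\beta=\mu_s=\frac{1-\varsigma}{1+\varsigma}$ satisfies*
$$f(x_R)-f_*\ \le\ 2\exp\!\Big(-\tfrac16\Big(\sqrt{\tfrac{RT}{\kappa}}+\tfrac T\kappa\Big)\Big).$$

**Complexity.** In the setting of Theorem 1, with $P\le\kappa$ steps per round and $\epsilon\le1/2$, the optimal costs are
$$R=\Theta\big(\sqrt{\kappa/P}\,\log(1/\epsilon)\big),\qquad T=\Theta\big(\sqrt{\kappa P}\,\log(1/\epsilon)\big).$$
For any round lengths, halving the error requires $RT=\Omega(\kappa)$. At $R=T$ this is the classical $\sqrt\kappa$ bound, and at $R=1$ it gives non-acceleration of the heavy-ball method. Between these ends, saving a factor in rounds costs the same factor in local steps.

Both non-quadratic losses and the heavy-ball form of the local step are essential. Identical clients that carry over their buffers can run Polyak's method on a quadratic, or Nesterov's method on any $f$, and obtain a linear rate with exponent of order $T/\sqrt\kappa$.

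The optimal tuning in Theorem 2 has $\alpha=1$ and $\beta=\mu_s$. This relation also holds for the best values in the experiments of Xu and Huang, namely $\alpha=1$ and $\beta=\mu_s=0.9$. Their theorem uses $\alpha=1-\mu_s$.

## 5 Conclusion

We characterized the worst-case rate of deterministic servers with heavy-ball clients on identical, noiseless, ill-conditioned strongly convex losses in high dimension. Server momentum fused before local training attains the optimal exponent, and no coordination with a local buffer improves it by more than a constant factor. Our constants are large, so the result is compatible with practical gains from local momentum. It also leaves room for gains in error terms caused by noise or heterogeneity. Whether a randomized server can do better remains open.

## Appendix A: Proof of Theorem 1

We use three standard facts about envelopes.

**(E1)** $\operatorname{env}F$ is convex and $1$-smooth. Its gradient at $x$ is $x-q\in\partial F(q)$, where $q=\operatorname{prox}_F(x)$.

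**(E2)** If $F'\ge F$ is convex and $F'=F$ at $\operatorname{prox}_F(x)$, then $F'$ and $F$ have the same proximal point, envelope value and envelope gradient at $x$.

**(E3)** If $\psi\ge0$ is convex and $\frac12$-smooth, then $\psi^*-\frac12\|\cdot\|^2$ is $1$-strongly convex. Its conjugate $h$ is therefore finite, convex and differentiable, and $\operatorname{env}h=\psi$. It follows that $h\ge\psi$ and that $h$ vanishes wherever $\psi$ does.

### A.1 Descent Bound (Lemma 1)

Dividing points by $\ell$ and values by $\ell^2$, we may assume $\ell=1$. Write $\mu=\mu_l$. We continue the run beyond step $P$ with zero fusion vectors, which does not affect the first $P$ queries.

We choose three absolute constants in this order: a small $\rho\le1/4$, a small $\theta_0\le1$, and a large $V\ge128$. Each requirement on one of them will involve only the earlier ones. Set $C_0=13V$. The hypothesis gives $\nu\le1/V$ and $4\nu VP\le1$.

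**Step 1: Reduction to a bound on $z$.** We obtain $h$ from (E3) with
$$\psi=\psi_0+\psi_1,\qquad \psi_0=\tfrac18\sum_{i=1}^2(u_i-4VP)_+^2 .$$
Here $\psi_1\ge0$ will be convex, $\frac14$-smooth, independent of $z$, and zero at the origin. Then $h$ vanishes on the $z$-axis.

Let $\xi_p$ and $\pi_p$ be the $\mathbb R^5$-components of $x_p$ and $q_p$. By (E1) and the subgradient rule for a maximum,
$$\xi_p-\pi_p=-\lambda_p\mathbf e+\nabla h(\pi_p)\quad\text{for some }\lambda_p\in[0,1].$$
Put $\xi'_p=\xi_p+\lambda_p\mathbf e$. Then $\pi_p=\operatorname{prox}_h(\xi'_p)$ and $\nabla h(\pi_p)=\nabla\psi(\xi'_p)$. Since the vectors of the instruction lie in $E$,
$$\xi_{p+1}-\xi_p=\mu(\xi_p-\xi_{p-1})+\eta\big(\lambda_p\mathbf e-\nu\xi_p-\nabla\psi(\xi'_p)\big),\qquad \xi_{-1}=\xi_0=0.\tag{2}$$

Let $g=\nabla\psi(\xi'_p)$. Nonnegativity and smoothness give $\|g\|^2\le\psi(\xi'_p)$. Also $\pi_p=\xi'_p-g$, $h(\pi_p)=\psi(\xi'_p)-\frac12\|g\|^2$, and $|\langle\mathbf e,g\rangle|\le3+\frac14\|g\|^2$. Using $u-\frac1{32}(u-4VP)_+^2\le4VP+8$, we get
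$$\begin{aligned}
A(q_p)-F_+(q_p)&\le\langle\mathbf e,\pi_p\rangle-h(\pi_p)\le\langle\mathbf e,\xi'_p\rangle+3-\tfrac14\psi(\xi'_p)\\
&\le z_p-\tfrac14\psi_1(\xi'_p)+8VP+20 .
\end{aligned}$$
It therefore suffices to find $\psi_1$ such that
$$z_p\le4VP+\tfrac14\psi_1(\xi'_p)\qquad(0\le p<P).\tag{3}$$

**Step 2: The first fast step.** Consider the reference run with $h=0$. In it, $z_p=u_{1,p}=u_{2,p}$ and $w_p=0$.

Suppose first that $|z_p|\le\max_{i<p}|z_i|+V$ for all $1\le p<P$. Then $|z_p|\le VP$. Take $\psi_1=0$. By (E2) and (E3) the queries are unchanged, and (3) holds.

Otherwise let $t<P$ be the first violation, and define
$$M=\max_{p<t}|z_p|\le VP,\qquad s=\operatorname{sign}z_t,\qquad v=s(z_t-z_{t-1})>V .$$
Our $\psi_1$ will vanish whenever $w=0$ and $|u_1|,|u_2|\le M+1$. By (E2) and (E3), the points $\xi_0,\dots,\xi_t$ then agree with the reference run, and (3) holds for $p<t$.

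Put $v_p=z_p-z_{p-1}$. For $p<t$, equation (2) gives $|v_{p+1}-\mu v_p|\le2\eta$, and $v_0=0$. Consequently
$$v\le2\eta P,\qquad(1-\mu)v\le2\eta,\qquad vj\le2M+2\eta j^2\quad(j=1,2,\dots).\tag{4}$$
For the last inequality we may assume $v>2\eta j$. Going backwards gives $sv_{t-i}\ge v-2\eta i>0$ for $i\le j$. Hence $j<t$, and
$$2M\ge s(z_{t-1}-z_{t-1-j})\ge vj-\eta j(j+1).$$

Next we bound $z$ after time $t$, for any choice of $\psi_1$. The sequence $y_j=z_{t+j}-z_{t-1}$ has $y_{-1}=0$ and $|y_0|=v$, and satisfies
$$y_{j+1}=(1+\mu-\eta\nu)y_j-\mu y_{j-1}+\eta(\lambda_{t+j}-\nu z_{t-1}).$$
The forcing has size at most $2\eta$. The characteristic roots have modulus at most $\Lambda=\max\{1,\eta\nu\}$. Indeed, they lie in the closed unit disc if $\eta\nu\le2(1+\mu)$, and otherwise they are nonpositive with sum $1+\mu-\eta\nu$. The $j$-th term of the impulse response is thus at most $j\Lambda^{j-1}$ in absolute value. With (4),
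$$|y_j|\le\Lambda^j\big(v(j+1)+\eta j(j+1)\big)\le\Lambda^j\big(2M+3\eta(j+1)^2\big).$$
If $\Lambda>1$, then $M\le1/\nu<\eta$. In all cases,
$$|z_{t+j}|\le3VP+5\eta(j+1)^2\Lambda^j\qquad(j\ge0).\tag{5}$$

**Step 3: The obstacle.** Let $\chi$ be the one-sided Huber function with $\chi(0)=0$ and $\chi'(U)=\min\{U_+,2\}$. Fix a smooth map $\Gamma:\mathbb C\to\mathbb C$ with $|\Gamma|\le1$, $\Gamma(W)=W$ for $|W|\le\frac12$, and $\Gamma(W)=0$ for $|W|\ge1$. We identify $\mathbb C$ with $\mathbb R^2$.

Let $\Psi$ be $\frac12$-strongly convex and $2$-smooth on $\mathbb C$, with minimum $0$ at $0$. For $b=(b_1,b_2)\in\mathbb C^2$ with $\|b\|\le\rho$, define
$$\Phi(U_1,U_2,W)=\Psi(W)+\sum_{i=1}^2\chi\big(U_i-\langle b_i,\Gamma(W)\rangle\big).$$
The sum has a Lipschitz gradient. Almost everywhere, its Hessian is a positive semidefinite matrix of norm at most $1+O(\rho)$, plus a matrix of norm $O(\rho)$ supported on the $W$-block. For small $\rho$, therefore, $\Phi$ is convex and $4$-smooth. Also $\Phi\ge|W|^2/4$.

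For parameters $k\le\frac1{16}$, $D>0$ and $\tau_1,\tau_2$, set
$$\psi_1(\xi)=kD^2\Phi(X),\qquad X=(U_1,U_2,W),\quad U_i=\frac{s(u_i-z_t)}D-\tau_i,\quad W=\frac wD .$$
This function is convex and $\frac14$-smooth. Let $X_j$ and $X'_j$ correspond to $\xi_{t+j}$ and $\xi'_{t+j}$. They have the same $W$, and their $U_i$ differ by at most $1/D$. Equation (2) becomes
$$X_{j+1}-X_j=\mu(X_j-X_{j-1})-\eta k\nabla\Phi(X'_j)+\eta N_j,\tag{6}$$
where, with $\lambda$ and $u_i$ evaluated at time $t+j$,
$$N_j=\Big(\frac{s(\lambda-\nu u_1)}D,\ \frac{s(\lambda-\nu u_2)}D,\ -\nu W_j\Big).$$
The $W$-component of (6) always holds. The $U$-components hold whenever $|u_1|,|u_2|\le2VP$, since $\psi_0$ is then inactive.

**Step 4: Large learning rates.** Suppose $\eta\ge\eta_0:=100/\rho$. Choose
$$k=\tfrac1{16},\quad D=\tfrac12(|z_t|-M)>\tfrac V2,\quad\tau_1=\tau_2=-1,\quad b=(\rho,0),\quad\Psi=\tfrac12|W|^2 .$$
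If $|u_i|\le M+1$, then $U_i\le-1+1/D<0$, so $\psi_1$ vanishes where Step 2 requires.

At $j=0$ we have $U'_i\ge\frac12$ and $W_0=W_{-1}=0$. Thus $\psi_1(\xi'_t)\ge D^2/64$. Since $|z_t|=M+2D$, inequality (3) holds at $p=t$ for large $V$.

Put $Q=\eta/32$. By (6), $|W_1|\ge\rho Q\ge1$. Whenever $|W_j|\ge\max\{1,|W_{j-1}|\}$, the derivative of $\Gamma$ vanishes at $W_j$, and
$$|W_{j+1}|\ge(\eta/16-3)|W_j|\ge Q|W_j| .$$
Hence $\psi_1(\xi'_{t+j})\ge D^2\rho^2Q^{2j}/64$ for $j\ge1$. On the other hand $\Lambda\le Q/4$ and $(j+1)^2\le4^j$, so the last term in (5) is at most $160Q^{2j}$. This proves (3) for large $V$.

**Step 5: The spiral for the remaining learning rates.** From now on $\eta<\eta_0$. Let $k_0=\min\{\frac1{16},\theta_0^2/\eta_0\}$, and let $n$ be the least positive integer with $\theta:=2\pi/n\le\sqrt{k_0\eta}$. Then $\theta\le\theta_0$. Choose
$$k=\theta^2/\eta\in[k_0/4,k_0],\qquad D=v/\theta,\qquad\tau_1=\pi,\qquad\tau_2=3\pi/2 .$$
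Again $U_i<0$ when $|u_i|\le M+1$, as Step 2 requires.

Put $\varepsilon=\theta_0+1/(k_0V)$. We can make $\varepsilon$ as small as we wish relative to $\rho$ by choosing $\theta_0$ and then $V$. Constants in $O(\cdot)$ below do not depend on $\rho,\theta_0,V$ or the instruction. By (4) and $\nu\le1/V$,
$$1-\mu=O(\varepsilon\theta^2),\qquad \frac\nu k=O(\varepsilon),\qquad\frac1{kD}=O(\varepsilon),\qquad v\le D=O(\varepsilon VP).\tag{7}$$

Let $\gamma=1/400$ and $\zeta=\exp(\gamma\theta^2+\mathrm i\theta)$. Define real numbers $\omega_1,\omega_2$ by
$$\theta^2(\omega_1+\mathrm i\omega_2)=1+\mu-\eta\nu-\zeta-\mu\zeta^{-1}=(2-\zeta-\zeta^{-1})-(1-\mu)(1-\zeta^{-1})-\eta\nu .$$
Since $2-\zeta-\zeta^{-1}=\theta^2-2\mathrm i\gamma\theta^3+O(\theta^4)$, we have $\omega_1=1+O(\varepsilon)$ and $\omega_2=-2\gamma\theta+O(\varepsilon\theta)$. Take
$$\Psi(W)=|W|^2\Big(\frac{\omega_1}2+\frac{\omega_2}n\sin(n\arg W)\Big),\qquad\Psi(0)=0 .$$
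In the polar frame, the Hessian of $r^2\phi(\arg W)$ is $\begin{pmatrix}2\phi&\phi'\\\phi'&2\phi+\phi''\end{pmatrix}$. Away from the origin, therefore,
$$\|\nabla^2\Psi-\omega_1I\|\le2n|\omega_2|\le8\pi\gamma+O(\varepsilon)<\tfrac14 .$$
As $\Psi$ is continuously differentiable, it meets the conditions of Step 3. Moreover $|\nabla\Psi(W)-W|=O(\varepsilon)|W|$.

On the rays $\arg W\in\theta\mathbb Z$ we have $\nabla\Psi(W)=(\omega_1+\mathrm i\omega_2)W$. Thus
$$W_j=\tfrac\rho4\,\zeta^{\,j-2n}\tag{8}$$
solves the $W$-component of (6) exactly at every step at which the Huber terms exert no force on $W$.

**Step 6: Landing on the spiral.** We choose $b$ so that (8) holds at $j=2n-1$ and $j=2n$.

Let $\Phi_0$ be $\Phi$ with $\Psi$ replaced by $\frac12|W|^2$, and put $Y_j=(X_j-X_{j-1})/\theta$. Then $X_0=(-\pi,-3\pi/2,0)$ and $Y_0=(1,1,0)$, and (6) reads
$$Y_{j+1}=Y_j-\theta\big(\nabla\Phi_0(X_j)+\mathcal E_j\big),\qquad X_{j+1}=X_j+\theta Y_{j+1},\tag{9}$$
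$$\mathcal E_j=\frac{1-\mu}\theta Y_j+\nabla\Phi(X'_j)-\nabla\Phi_0(X_j)-\frac{N_j}k .$$
Use (7), $\nu M\le1$, and $|u_i|\le M+v+D|U_i+\tau_i|$. Whatever the values $\lambda_p\in[0,1]$ are, we obtain
$$\|\mathcal E_j\|=O(\varepsilon)(1+\|X_j\|+\|Y_j\|).$$
The field $\nabla\Phi_0$ is $4$-Lipschitz and vanishes at $0$. As long as (9) holds and $j\le2n$, Gronwall's inequality gives $\|X_j\|+\|Y_j\|=O(1)$. Then $|u_i|\le M+O(D)\le2VP$, so by induction (9) holds for all $j\le2n$.

Let $X(\tau)$ solve $\ddot X=-\nabla\Phi_0(X)$ with initial data $(X_0,Y_0)$. Its samples $(X(j\theta),\dot X(j\theta))$ satisfy (9) with $\mathcal E_j=0$, up to $O(\theta^2)$ per step. Since $2n\theta=4\pi$, a second use of Gronwall's inequality gives, uniformly in $b$,
$$(X_{2n},Y_{2n})=(X(4\pi),\dot X(4\pi))+O(\varepsilon).\tag{10}$$

We now solve this differential equation on $[0,4\pi]$. The forcing in the equation for $\ddot W+W$ is $O(\rho)$. Hence $|W|=O(\rho)\le\frac12$ and $\Gamma(W)=W$, so
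$$\ddot U_i=-\chi'(U_i)+O(\rho^2),\qquad\ddot W+W=\sum_i\chi'(U_i)\,b_i+O(\rho^3).$$
Up to $O(\rho^2)$ in position and velocity, $U_i$ follows a single bounce:
$$U_i(\tau)\approx\begin{cases}\tau-\tau_i,&\tau\le\tau_i,\\ \sin(\tau-\tau_i),&\tau_i\le\tau\le\tau_i+\pi,\\ \tau_i+\pi-\tau,&\tau\ge\tau_i+\pi.\end{cases}$$
After that bounce, its contribution to $W$ is $b_i$ times
$$\int_0^\pi\sin(\tau-\tau_i-y)\sin y\,dy=-\frac\pi2\cos(\tau-\tau_i).$$
For $\tau\ge5\pi/2$ we thus have $W(\tau)=\frac\pi2(b_1\cos\tau+b_2\sin\tau)$, up to $O(\rho^3)$ in position and velocity.

Define $\mathcal S(b)=\big(W_{2n},(W_{2n}-W_{2n-1})/\theta\big)$. For small $\rho$ and then small $\varepsilon$, equation (10) yields
$$\|\mathcal S(b)-\tfrac\pi2b\|\le\tfrac\rho2,\qquad U_{i,2n}\le-2,\qquad|U_{i,2n}+\tau_i|\le4,\qquad Y_{i,2n}\in[-\tfrac32,-\tfrac12]\tag{11}$$
for $i=1,2$, where $Y_{i,j}$ is the $U_i$-component of $Y_j$.

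The map $\mathcal S$ is continuous, although the $\lambda_p$ depend on $b$. Indeed, $b'\to b$ implies uniform convergence of the corresponding functions $\psi$. Conjugation and taking envelopes do not increase uniform distance, so the functions $f_{F_+}$ converge uniformly. They are all $2$-smooth, so their gradients converge uniformly too. Every iterate is therefore continuous in $b$.

The target $S_*=\frac\rho4\big(1,(1-\zeta^{-1})/\theta\big)$ has norm at most $\rho/2$. By (11), the map
$$b\mapsto b-\tfrac2\pi\big(\mathcal S(b)-S_*\big)$$
sends the ball $\|b\|\le\rho$ into itself. Brouwer's theorem gives $b$ with $\mathcal S(b)=S_*$. We fix this $b$.

**Step 7: Staying on the spiral.** Let $J=2n+\lceil\log(4/\rho)/(\gamma\theta^2)\rceil$. Then $\theta^2(J+1)\le C_\rho$ for a constant depending only on $\rho$. For large $V$, using (4),
$$\eta(J+1)\le\frac{4C_\rho}{k_0}\le\frac V{24},\qquad v(J+1)\le\frac{VP}{12}.\tag{12}$$
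We claim that for $2n\le j\le J$, equation (8) holds, $U_{i,j}\le-2$, and $Y_{i,j}\in[-2,-\frac14]$.

Suppose this is true up to some $j<J$. By (11) and $4D\le vn$,
$$|u_i|\le M+v+4D+2v(j-2n)\le M+2v(J+1)\le2VP .$$
So (6) applies and $\nu|u_i|\le1$. Both Huber terms have negative arguments, so $W_{j+1}$ is given by (8). By (4),
$$|Y_{i,j+1}-Y_{i,j}|\le2(1-\mu)+\frac{2\eta}v\le\frac{6\eta}V .$$
By (12), these changes sum to at most $\frac14$. With (11), this closes the induction.

At $j=J$ the spiral has $|W_j|\ge1$. There the derivative of $\Gamma$ vanishes, so (8) persists for all later $j$, whatever $u_1$ and $u_2$ do.

It remains to check (3). For $V\ge\eta_0$ we have $\Lambda=1$. If $j\le J$, then (12) and $V<v$ give $5\eta(j+1)^2\le VP$, and (5) implies (3). If $j>J$, put $y=\theta^2(j-J)$. Since $kD^2=v^2/\eta$,
$$\tfrac14\psi_1(\xi'_{t+j})\ge\frac{V^2}{16\eta}\exp(2\gamma y),\qquad5\eta(j+1)^2\le\frac{80\,(C_\rho+y)^2}{k_0^2\,\eta}.$$
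For large $V$, the lower bound on the left exceeds the upper bound on the right for every $y\ge0$. Then (5) gives (3), and Lemma 1 is proved. ∎

### A.2 Gap Bound (Lemma 2)

Let $q_*\in H$ minimize $\bar F$. We first arrange that
$$A(q_*)-F(q_*)\le2\Delta\tag{13}$$
without decreasing the gap.

Let $q_A$ minimize $\bar A$, and put $\delta=\frac{\bar\nu}2\|q_A-q_*\|^2$. The left side of (13) equals $\Delta+\delta$, so suppose $\delta>\Delta$. The affine function $B(q)=F(q_*)-\bar\nu\langle q_*,q-q_*\rangle$ lies below $F$, and
$$\bar B=\min\bar F+\tfrac{\bar\nu}2\|\cdot-q_*\|^2 .$$
For $\vartheta\in[0,1]$, replacing $A$ by $\vartheta A+(1-\vartheta)B$ gives another state. Its gap is $\vartheta(\Delta+\delta)-\vartheta^2\delta$, and the left side of (13) becomes $\vartheta(\Delta+\delta)$. Choose $\vartheta=(\Delta+\delta)/(2\delta)$. The new gap is $(\Delta+\delta)^2/(4\delta)\ge\Delta$, and (13) holds with equality for the new state. We keep the names $A$ and $\Delta$.

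Enlarge $H$ by the $P+2$ vectors of the instruction, and choose a five-dimensional subspace orthogonal to the result. Let $H_+$ be their sum, so $\dim H_+\le\dim H+8P$. Apply Lemma 1 to this five-dimensional subspace with
$$\ell^2=\frac{2\Delta}{\sqrt{C_0P\kappa}} .$$
Answer the instruction using $f_{F_+}$, and put $A_+=A-C_0\ell^2P$.

Old proximal points lie in $H$ and satisfy $A\le F$, so $F_+=F$ there. As $F_+\ge F$ everywhere, (E2) preserves those points and all old replies. At the new proximal points, $A_+\le F_+$ by Lemma 1. The new queries lie in $H_+$, and $F_+(0)=\max\{F(0),A(0)\}\le1$. Hence $(F_+,A_+,H_+)$ is a state.

Move from $q_*$ by $2\Delta/\ell$ along the new positive $z$-axis. There $h=0$, and (13) shows that $F_+$ equals $F(q_*)$. Therefore $\min\bar F_+\le\min\bar F+2\nu\Delta^2/\ell^2$. With $\nu=2/\kappa$,
$$\Delta_+\ge\Delta-C_0\ell^2P-\frac{4\Delta^2}{\kappa\ell^2}=\big(1-4\sqrt{C_0P/\kappa}\big)\Delta .\qquad∎$$

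### A.3 Main Proof

Take $\kappa_0=64C_0$ and $\bar P=\lfloor\kappa/(64C_0)\rfloor\ge\kappa/(128C_0)$. Split each round into pieces of length $\bar P$ and at most one shorter piece. Every piece is an instruction, since the server can compute its initial model and buffer from earlier replies. Append one instruction of length $1$ that queries $\hat x$.

Start from $F=0$, $A=1$ and $H=\{0\}$, which has gap $1$, and apply Lemma 2 to each piece. Dimension $8(T+1)$ suffices. Let $(F,A,H)$ be the final state, and put $f=f_F$. All replies are those of $f$ and the server is deterministic, so its run on $f$ outputs $\hat x$.

We have $f_*\ge0$ and $f(0)\le F(0)\le1$, so Assumption 1 holds. The identity
$$\min_x\Big\{\tfrac12\|x-q\|^2+\tfrac\nu2\|x\|^2\Big\}=\tfrac{\bar\nu}2\|q\|^2$$
shows that $f_*=\min\bar F$. With $q=\operatorname{prox}_F(\hat x)$, it also gives $f(\hat x)\ge\bar F(q)\ge\bar A(q)\ge\min\bar A$. Thus $f(\hat x)-f_*$ is at least the final gap.

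Let $P_1,P_2,\dots$ be the lengths of the pieces. Since $1-y\ge\exp(-2y)$ on $[0,\frac12]$,
$$f(\hat x)-f_*\ge\exp\Big(-8\sqrt{C_0}\sum_i\sqrt{P_i/\kappa}\Big).$$
The full pieces contribute at most $T/\sqrt{\bar P\kappa}\le\sqrt{128C_0}\,T/\kappa$ to the sum. The at most $R$ shorter pieces contribute at most $\sqrt{RT/\kappa}$ by Cauchy–Schwarz. The appended piece contributes $1/\sqrt\kappa\le\sqrt{RT/\kappa}$. This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

With $\alpha=1$ and $\beta=\mu_s$, round $r$ starts at $y_r=x_r+\beta(x_r-x_{r-1})$, where $x_{-1}=x_0=0$. The new server model $x_{r+1}$ is the result of $P$ gradient steps from $y_r$.

For one step $x^+=x-\nabla f(x)/L$ and any $u$, smoothness and strong convexity give
$$f(x^+)-f(u)\le\tfrac L2\big[(1-1/\kappa)\|x-u\|^2-\|x^+-u\|^2\big].$$
Sum over the local steps with weights $(1-1/\kappa)^{P-1-p}$, whose total is $\kappa\varsigma^2$. Function values decrease along these steps, so
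$$f(x_{r+1})\le f(u)+\frac\nu{2\varsigma^2}\big[(1-\varsigma^2)\|y_r-u\|^2-\|x_{r+1}-u\|^2\big].\tag{14}$$

Put $v_r=x_r+(1/\varsigma-1)(x_r-x_{r-1})$ and $u=(1-\varsigma)x_r+\varsigma x_*$. Then
$$x_{r+1}-u=\varsigma(v_{r+1}-x_*),\qquad y_r-u=\varsigma\,\frac{(v_r-x_*)+\varsigma(x_r-x_*)}{1+\varsigma}.$$
Convexity of the squared norm and strong convexity of $f$ give
$$\frac{1-\varsigma^2}{\varsigma^2}\|y_r-u\|^2\le(1-\varsigma)\big(\|v_r-x_*\|^2+\varsigma\|x_r-x_*\|^2\big),$$
$$f(u)-f_*\le(1-\varsigma)\Big(f(x_r)-f_*-\tfrac{\nu\varsigma}2\|x_r-x_*\|^2\Big).$$
Substituting into (14) shows that $f(x_r)-f_*+\frac\nu2\|v_r-x_*\|^2$ contracts by the factor $1-\varsigma$ in each round. Its initial value is at most $2$.

If $P\le\kappa$, then $\varsigma^2\ge P/(2\kappa)$ and $1-\varsigma\le\exp(-\varsigma)$. If $P>\kappa$, then $1-\varsigma\le1-\varsigma^2\le\exp(-P/\kappa)$. In both cases,
$$1-\varsigma\le\exp\Big(-\tfrac13\big(\sqrt{P/\kappa}+P/\kappa\big)\Big).$$
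Since $P\ge T/(2R)$, the theorem follows. ∎

## Appendix C: Extension to Convex Objectives

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. Let $1\le R\le T$ and $d\ge8(T+1)$. For every method of the form of Algorithm 1, there is a convex $L$-smooth $f$ with $f(\hat x)>f_*$ and*
$$f(\hat x)-f_*\ge\frac{cL\|x_*\|^2}{RT},\qquad\|\nabla f(\hat x)\|^2\ge\frac{cL\,(f(0)-f_*)}{RT}.$$

*Proof.* Apply Theorem 1 with $\kappa=\kappa_0RT$. It gives $f(\hat x)-f_*\ge\exp(-2C)$ and $f(0)-f_*\le1$. Strong convexity gives $\|x_*\|^2\le2\kappa/L$ and $\|\nabla f(\hat x)\|^2\ge(2L/\kappa)(f(\hat x)-f_*)$. Both claims follow. ∎

For $T=RP$, the first bound matches the noiseless rate $O(L\|x_*\|^2/(PR^2))$ of Khaled et al. (2025). No deterministic server in our model can improve its dependence on $P$ by using local heavy-ball momentum.
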